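# A DICHOTOMY FOR THE WEIGHTS IN SUFFICIENT SECOND-ORDER CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the nonnegative orthant, if a linear complementarity problem has a convex solution set (or a unique solution) for every right-hand side, then the same is true with every nonnegative weight. We determine the weights for which this principle holds over second-order cones, and over all symmetric cones. They are exactly the central weights, that is, the multiples of the unit element on each irreducible factor. For any other weight $w$ in the cone, every nonempty compact semialgebraic set is a one-to-one affine image of the solution set of a problem over a power of the cone, with block weights $0$ and $w$, whose matrix is globally uniquely solvable at weight zero. For such matrices over second-order cones and any fixed rational noncentral $w$, solving the weighted problem exactly is FIXP-hard. With the weight $w$ on every block, solving it to a constant accuracy depending on $w$ is PPAD-hard.

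**Keywords.** Column sufficient; Computational complexity; Globally uniquely solvable property; Second-order cone; Weighted complementarity problem.

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with product $\circ$, unit element $e$ and symmetric cone $\mathcal K$. Given linear maps $Q,R$ on $V$, a vector $d\in V$ and a weight $w\in\mathcal K$, the *weighted complementarity problem* asks for a pair $(x,s)$ with

$$x\circ s=w,\qquad Qx+Rs=d,\qquad x,s\in\mathcal K. \tag{1.1}$$

Its standard form, in which $(Q,R,d)=(-M,I,q)$, is

$$x\circ s=w,\qquad s=Mx+q,\qquad x,s\in\mathcal K. \tag{1.2}$$

We denote the set of $x$-parts of the solutions of (1.2) by $\mathrm{SOL}(M,q,w)$. Our main example is the *weighted second-order cone complementarity problem* (wSOCCP), where $\mathcal K$ is a product of cones

$$\mathcal K^n=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}:x_0\ge\|\bar x\|\}$$

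and $x\circ s=(x^Ts,\;x_0\bar s+s_0\bar x)$ on each block.

Two properties of the data will be used throughout, and both refer to **weight zero only**. We call $(Q,R)$ *fully column sufficient* if (1.1) with $w=0$ has a convex, possibly empty, solution set for every $d$. The pair has the *globally uniquely solvable* (GUS) property if this set is always a single point. The same terms apply to $M$ in (1.2).

On the orthant, these properties describe the column sufficient matrices [1] and the $P$-matrices. Potra introduced weighted problems as models of equilibria [2] and developed their theory for sufficient data [3]. That theory needs no new hypothesis for the weight. Column sufficiency gives convex solution sets for all weights [3], and the $P$-property gives unique solvability for all weights [4].

Over other symmetric cones, the unweighted GUS property amounts to the $P$-property together with cross commutativity [5, 6]. It has an explicit description on one second-order cone [7]. Similarly, full column sufficiency amounts to column sufficiency together with cross commutativity at weight zero; see [8] and [9, Theorem 4.3]. Weighted problems with monotone data were studied by Monteiro and Pang [10] and Yoshise [11], and [12] contains recent work on the resulting paths. Chua and Yi [13] followed the smoothing path with weights $\mu e$ for a class of nonmonotone maps. Chi, Gowda and Tao [4] proved existence for all weights under an $R_0$ and degree condition, with a uniqueness theorem for the orthant.

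The closest work is that of Chi and Chen [9], who extended Potra's results on convexity, uniqueness and maximal complementarity to the wSOCCP. They assume cross commutativity *for every weight*, which is a condition on the unknown weighted solutions, and they propose relaxing their hypotheses [9, Remark 5.1]. This raises the basic question of whether good behavior of the unweighted problem controls the weighted problem, as it does on the orthant.

In this paper, we answer this question for every symmetric cone and every weight. Call $w$ *central* if its component in each simple ideal of $V$ is a multiple of the unit of that ideal. For the wSOCCP, this means $\bar w_i=0$ on each block of dimension at least three. On the orthant all weights are central.

We prove that convexity and unique solvability always pass from weight zero to weight $w$ if and only if $w$ is central (Theorem 4.1). Our main result is that any noncentral weight, however close to $e$, allows arbitrary algebraic fixed point problems to be encoded by GUS matrices over powers of the cone. With block weights $0$ and $w$, the solution sets realize all nonempty compact semialgebraic sets (Theorem 5.1). For second-order cones and a fixed rational noncentral $w$, we obtain the following consequences (Theorems 6.1 and 6.2).

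- With block weights $0$ and $w$, exact solution is FIXP-hard for GUS matrices.
- Approximate solution, with the accuracy given in binary, is PPAD-hard for GUS matrices even if the weight is $w$ on two blocks and $e$ on all others.
- With $w$ on every block, a constant accuracy is already PPAD-hard, for a family of sparse matrices on which all central weights are handled by a contraction with a fixed ratio.
- If $M$ and $M^T$ are only fully column sufficient, solvability with block weights $0$ and $w$ is $\exists\mathbb R$-complete. It is NP-hard with a single weighted block.

**Table 1.** What the unweighted problem implies about the weighted problem

| hypothesis on the data | central weights | a noncentral weight $w$ |
|---|---|---|
| fully column sufficient | convex solution set | solution set may be disconnected |
| GUS | exactly one solution | any nonempty compact semialgebraic set (block weights $0,w$) |
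| matrices of Theorem 6.1(c) | contraction, ratio independent of size | PPAD-hard at constant accuracy (second-order cones, rational $w$) |

The mechanism is a loss of order preservation. A suitably scaled unweighted problem responds to a scalar input monotonically in the order of $\mathcal K$, and every noncentral weight destroys this. We use the defect to build a system that transmits a number exactly when the weight is present, but contracts when the weight is removed. Closing loops through such systems is a small-gain argument in the sense of Zames [14]. We also use the construction of maps with prescribed fixed points from [15]. Theorem 5.1 is in the spirit of Datta's universality theorem for Nash equilibria [16].

Section 2 collects the tools. Sections 3 and 4 treat central and noncentral weights. Section 5 proves universality, and Section 6 deals with complexity.

We write $x\preceq y$ for $y-x\in\mathcal K$, and $\Pi(x)=x^+$ for the projection onto $\mathcal K$. Also $x^-=x^+-x$, and $a\otimes g$ is the map $x\mapsto\langle g,x\rangle a$. The largest absolute value of an eigenvalue of $x$ is $|x|_{\rm sp}$. The symbol $\|\cdot\|_\infty$ denotes the coordinate maximum norm and its operator norm. Positive definite maps need not be symmetric.

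## 2. Preliminaries

We use standard facts about Euclidean Jordan algebras [17]. The inner product is associative, $L(x)y=x\circ y$, and $P(x)=2L(x)^2-L(x^2)$. The eigenvalues of $L(x)$ lie between the extreme eigenvalues of $x$. The map $P(x)$ is self-adjoint and sends $\mathcal K$ into $\mathcal K$. For $x\in\operatorname{int}\mathcal K$ it is a positive definite automorphism of $\mathcal K$. Since $P(\exp x)=\exp(2L(x))$,

$$L(x)^{-1}=2\int_0^\infty P(\exp(-tx))\,dt\qquad(x\in\operatorname{int}\mathcal K), \tag{2.1}$$

so $L(x)^{-1}\mathcal K\subseteq\mathcal K$. The square root is order preserving on $\mathcal K$ [6, Proposition 8].

Let $c_1,c_2$ be orthogonal primitive idempotents in one simple ideal. Their Peirce space $V_{12}$ contains an element $v$ with $v^2=c_1+c_2$ [17, Chapter IV]. The vectors

$$c_1+c_2,\qquad c_1-c_2,\qquad v \tag{2.2}$$

are orthogonal and have equal lengths. They form the standard basis of a subalgebra $U$ isomorphic to the algebra of $\mathcal K^3$, and $\mathcal K\cap U=\mathcal K^3$.

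For $w\in\mathcal K$ and $z\in V$, put

$$\mathcal C_w=\{(x,s)\in\mathcal K\times\mathcal K:x\circ s=w\},\qquad p_w(z)=\sqrt{z^2+4w},$$

$$x_w(z)=\tfrac12(p_w(z)+z),\qquad s_w(z)=\tfrac12(p_w(z)-z).$$

Since $p_w(z)\succeq\sqrt{z^2}$, the map $z\mapsto(x_w(z),s_w(z))$ is a bijection of $V$ onto $\mathcal C_w$, with inverse $(x,s)\mapsto x-s$. The set $\mathcal C_0$ consists of the orthogonal pairs in $\mathcal K\times\mathcal K$.

Part (b) of the next lemma belongs to the monotone theory of [10, 11]. We include a proof that covers boundary weights.

**Lemma 2.1.** *Let $w\in\mathcal K$.*

**(a)** *If $x,s\in\mathcal K$ and $z=x-s$, then $|x-x_w(z)|_{\rm sp}=|s-s_w(z)|_{\rm sp}\le|x\circ s-w|_{\rm sp}^{1/2}$.*

**(b)** *If $(x,s),(u,v)\in\mathcal C_w$, then $\langle x-u,s-v\rangle\le0$.*

*Proof.* (a) Put $\varepsilon=|x\circ s-w|_{\rm sp}$ and $p=p_w(z)$. Then $(x+s)^2-p^2=4(x\circ s-w)$, so
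$$(x+s)^2\preceq p^2+4\varepsilon e\preceq(p+2\sqrt\varepsilon\,e)^2.$$
Hence $x+s-p\preceq2\sqrt\varepsilon\,e$. The same argument applies with $p$ and $x+s$ interchanged. Both differences in (a) equal $(x+s-p)/2$.

(b) First let $x,u\in\operatorname{int}\mathcal K$. Set $f=\exp(-tx)$ and $g=\exp(-tu)$. We have $P(f-g)y=P(f)y+P(g)y-2\{f,y,g\}$, where
$$\{f,y,g\}=(f\circ y)\circ g+(g\circ y)\circ f-(f\circ g)\circ y.$$
Since $L(f)$ commutes with $L(x)$ and $L(g)$ commutes with $L(u)$,
$$\{f,x+u,g\}=(f\circ x)\circ g+(g\circ u)\circ f=-\frac{d}{dt}(f\circ g).$$
Using (2.1) and $\langle x,s\rangle=\langle u,v\rangle=\langle w,e\rangle$, we obtain
$$0\le2\int_0^\infty\langle w,P(f-g)(x+u)\rangle\,dt=\langle s+v,x+u\rangle-4\langle w,e\rangle=-\langle x-u,s-v\rangle.$$

In general, replace $w$ by $w+\varepsilon e$, keeping $x-s$ and $u-v$ fixed, and let $\varepsilon\downarrow0$. The perturbed points are interior, because $x\circ c=0$ for a nonzero idempotent $c$ would imply $\langle x\circ s,c\rangle=0$. □

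Problem (1.1) is the equation $\Phi_w(z)=d$, where $\Phi_w=Qx_w+Rs_w$.

**Lemma 2.2.** *If $\Phi_0$ and $\Phi_w$ are injective, then $\Phi_w$ is a homeomorphism of $V$.*

*Proof.* The map $\Phi_0$ is continuous, positively homogeneous and vanishes only at $0$. Thus $\|\Phi_0(z)\|\ge c\|z\|$ for some $c>0$. By Lemma 2.1(a), $\Phi_w-\Phi_0$ is bounded, so $\Phi_w$ is proper and has closed range. By invariance of domain it is also an open map. □

Let $G$ be positive definite, say $\langle x,Gx\rangle\ge m\|x\|^2$ with $m>0$, and consider

$$(x,s)\in\mathcal C_w,\qquad s=Gx-z. \tag{2.3}$$

By Lemma 2.1(b), differences of solutions satisfy $m\|\Delta x\|^2\le\langle\Delta x,\Delta z\rangle$. Together with Lemma 2.2, this shows that (2.3) has a unique solution $x=X_{G,w}(z)$, and that $X_{G,w}$ is $(1/m)$-Lipschitz.

Let $\mathcal J(G)$ be the closed convex hull of the maps

$$H\,(I+(G-I)H)^{-1},\qquad H=\Pi'(\zeta),$$

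where $\zeta$ ranges over the points at which $\Pi$ is differentiable. Each such $H$ is symmetric with spectrum in $[0,1]$. The inverse exists by the next proof.

**Lemma 2.3.** *Let $G$ be positive definite.*

**(a)** *The set $\mathcal J(G)$ is compact. For any $z,z'$ there is $J\in\mathcal J(G)$ with $X_{G,0}(z)-X_{G,0}(z')=J(z-z')$.*

**(b)** *If $I-JB$ is invertible for all $J\in\mathcal J(G)$, then $M=G-B$ and $M^T$ have the GUS property, and their unweighted solution maps are Lipschitz.*

*Proof.* (a) We have $X_{G,0}=\Pi\circ\Psi^{-1}$, where $\Psi(\zeta)=\zeta+(G-I)\Pi(\zeta)$. Both $\Psi$ and $\Psi^{-1}(z)=z+(I-G)X_{G,0}(z)$ are Lipschitz. If $H=\Pi'(\zeta)$ exists, then $\Psi'(\zeta)=I+(G-I)H$ is therefore invertible, and $X_{G,0}'(\Psi(\zeta))=H\Psi'(\zeta)^{-1}$. Hence $\mathcal J(G)$ is bounded.

Lipschitz maps preserve null sets, so the derivative of $X_{G,0}$ lies in $\mathcal J(G)$ almost everywhere. The derivative of a mollification of $X_{G,0}$ lies in $\mathcal J(G)$ everywhere. Integrate it along the segment from $z'$ to $z$ and pass to the limit.

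(b) The unweighted problem is $x=X_{G,0}(Bx-q)$. By (a), differences of solutions satisfy $\Delta x=-(I-JB)^{-1}J\Delta q$ for some $J\in\mathcal J(G)$. This gives uniqueness and, by compactness, a Lipschitz bound. Lemma 2.2 gives existence.

For the transpose, the identity
$$(I+H(G^T-I))^{-1}H=H(I+(G^T-I)H)^{-1}$$
shows that $\mathcal J(G^T)=\{J^T:J\in\mathcal J(G)\}$. Moreover, $\det(I-J^TB^T)=\det(I-JB)\ne0$. □

On $V^N$, the set $\mathcal J(\operatorname{diag}(G_j))$ consists of the maps $\operatorname{diag}(J_j)$ with $J_j\in\mathcal J(G_j)$.

## 3. Central Weights

A central weight creates no differences of solutions beyond those already possible at weight zero.

**Lemma 3.1.** *Let $w\in\mathcal K$ be central, and let $(x,s),(u,v)\in\mathcal C_w$.*

**(a)** *The pair $(x-u,s-v)$ is the difference of two points of $\mathcal C_0$.*

**(b)** *If $\langle x-u,s-v\rangle=0$, then the segment between $(x,s)$ and $(u,v)$ lies in $\mathcal C_w$, and the two points agree on each simple ideal where $w$ is nonzero.*

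*Proof.* By Lemma 2.1(b), each simple ideal contributes a nonpositive term to the inner product. We may therefore assume that $V$ is simple and $w=\mu e$.

If $\mu=0$, then (a) is trivial. In (b) we get $\langle x,v\rangle=\langle u,s\rangle=0$, which gives the conclusion.

If $\mu>0$, then $s=\mu x^{-1}$ and $v=\mu u^{-1}$. Put $S=P(u^{1/2})$ and $y=S^{-1}x$. Then $y^{-1}=Sx^{-1}$, so
$$x-u=S\alpha,\qquad s-v=S^{-1}\beta,\qquad\alpha=y-e,\qquad\beta=\mu(y^{-1}-e).$$
In a Jordan frame of $y$, corresponding eigenvalues of $\alpha$ and $\beta$ either have opposite signs or both vanish. Hence $(S\alpha^+,S^{-1}\beta^+)$ and $(S\alpha^-,S^{-1}\beta^-)$ belong to $\mathcal C_0$, which proves (a). Also $\langle x-u,s-v\rangle=\langle\alpha,\beta\rangle<0$ unless $y=e$, which proves (b). □

**Theorem 3.1.** *Let $w\in\mathcal K$ be central, let $d\in V$, and let $\mathcal F^*$ be the solution set of (1.1).*

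**(a)** *If $(Q,R)$ is fully column sufficient, then $\mathcal F^*$ is convex, and all solutions agree on each simple ideal where $w$ is nonzero. The relative interior of $\mathcal F^*$ consists of the solutions that maximize $\operatorname{rank}x+\operatorname{rank}s$.*

**(b)** *If $(Q,R)$ has the GUS property, then $\mathcal F^*$ is a single point.*

*Proof.* Let $(\Delta x,\Delta s)$ be the difference of two solutions. By Lemma 3.1(a), it is also the difference of two points of $\mathcal C_0$. Since $Q\Delta x+R\Delta s=0$, these two points solve the same unweighted problem.

In case (b) they coincide. Thus $\Phi_w$ is injective, and Lemma 2.2 applies.

In case (a) their midpoint belongs to $\mathcal C_0$, so $\langle\Delta x,\Delta s\rangle=0$. Lemma 3.1(b) gives the first two assertions. Suppose that $\mathcal F^*\neq\emptyset$. The polynomial equations in (1.1) extend from the convex set $\mathcal F^*$ to its affine hull. Hence $\mathcal F^*=\operatorname{aff}\mathcal F^*\cap\mathcal E$, where $\mathcal E$ is the smallest face of $\mathcal K\times\mathcal K$ containing $\mathcal F^*$. Since $\mathcal F^*$ meets $\operatorname{ri}\mathcal E$, we have $\operatorname{ri}\mathcal F^*=\mathcal F^*\cap\operatorname{ri}\mathcal E$. Finally, $\operatorname{ri}\mathcal E$ consists of the points of largest rank in $\mathcal E$. □

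Part (a) measures maximal complementarity by rank, rather than by the block count of [9].

For a fixed well-conditioned pair, uniqueness extends to nearly central weights, with a bound that does not involve the dimension.

**Theorem 3.2.** *Suppose that $\|\Phi_0(z)-\Phi_0(z')\|\ge\sigma\|z-z'\|$ for all $z,z'$, where $\sigma>0$. Suppose that each nonzero simple component of $w$ has positive eigenvalues whose ratios are at most $\kappa\ge1$. If*
$$(\sqrt\kappa-1)\,\|Q+R\|<2\sigma,$$
*then (1.1) has exactly one solution for every $d$.*

*Proof.* Obtain a central weight $w'$ by replacing each simple component of $w$ by its least eigenvalue times the unit. By Lemma 3.1(a), $\Phi_{w'}$ satisfies the same lower bound as $\Phi_0$.

Consider an ideal on which this eigenvalue is $\lambda>0$, and write $p=p_w(z)$ and $\tilde p=p_{w'}(z)$ there. Then
$$2\sqrt\lambda\,e\preceq\tilde p\preceq p\preceq\sqrt{z^2+4\kappa\lambda e}\preceq\tilde p+2\sqrt\lambda(\sqrt\kappa-1)e.$$
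By Lemma 2.1(b), $p_w$ is nonexpansive, so its derivative $L(p)^{-1}L(z)$ has norm at most one. The derivative of $p_{w'}-p_w$ is
$$L(\tilde p)^{-1}L(p-\tilde p)\,L(p)^{-1}L(z),$$
and its norm is at most $\sqrt\kappa-1$. Hence $\Phi_w-\Phi_{w'}=\frac12(Q+R)(p_w-p_{w'})$ has Lipschitz constant less than $\sigma$. Thus $\Phi_w$ is injective, and Lemma 2.2 applies. □

## 4. Noncentral Weights

Part (a) of the next lemma is the order preservation of the unweighted problem. Part (b) shows that it fails for every noncentral weight.

**Lemma 4.1.** **(a)** *If $a\in\operatorname{int}\mathcal K$ and $J\in\mathcal J(P(a))$, then $0\preceq Ja\preceq a^{-1}$. Consequently, for every $g\in\mathcal K$, the map $P(a)+a\otimes g$ and its transpose have the GUS property.*

**(b)** *Let $w\in\mathcal K$ be noncentral. There are $a,g\in\operatorname{int}\mathcal K$ with $\langle g,a^{-1}\rangle=1$, numbers $\beta,t_0>0$, and a curve $(x(t),s(t))\in\mathcal C_w$, $|t|\le t_0$, such that*

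$$P(a)x(t)-s(t)=z^0+ta+t^2b(t),\qquad\langle g,x(t)\rangle=\gamma-\beta t+t^2h(t). \tag{4.1}$$

*Here $z^0,\gamma$ are constants, and $b,h$ are rational functions with a common denominator that is positive on $[-t_0,t_0]$. If $\mathcal K=\mathcal K^n$ and $w$ is rational, all these data can be chosen rational.*

*Proof.* (a) Put $S=P(a^{-1/2})$. Equation (2.3) with $G=P(a)$ reads $S^{-1}x-Ss=Sz$. At weight zero, $(S^{-1}x,Ss)\in\mathcal C_0$, so $X_{G,0}(z)=S\,\Pi(Sz)$. By the spectral decomposition,
$$0\preceq\Pi(\zeta+te)-\Pi(\zeta)\preceq te\qquad(t\ge0).$$
Since $Sa=e$ and $Se=a^{-1}$, every derivative $J$ of $X_{G,0}$ satisfies $0\preceq Ja\preceq a^{-1}$. These inequalities pass to the closed convex hull. Now apply Lemma 2.3(b) with $B=-a\otimes g$, noting that $\det(I-JB)=1+\langle g,Ja\rangle\ge1$.

(b) A Jordan frame of $w$ contains two idempotents $c_1,c_2$ in one simple ideal with eigenvalues $\lambda_1\ne\lambda_2$. In the basis (2.2), the vector $a_0=(1,0,1)$ belongs to $\mathcal K$, whereas
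$$w\circ a_0=\tfrac12(\lambda_1+\lambda_2,\ \lambda_1-\lambda_2,\ \lambda_1+\lambda_2)\notin\mathcal K.$$
Choose $a\in\operatorname{int}\mathcal K$ near $a_0$ with $w\circ a\notin\mathcal K$. As $\lambda\to\infty$, the vector
$$\eta=(I+\lambda^{-2}P(a)L(w))^{-1}a$$
tends to $a$. Fix $\lambda>0$ so large that $w\circ\eta\notin\mathcal K$, and set
$$s(t)=\lambda e-t\eta,\qquad x(t)=L(s(t))^{-1}w.$$
Take $t_0$ so small that $s(t)\in\operatorname{int}\mathcal K$ for $|t|\le t_0$. By (2.1), the curve lies in $\mathcal C_w$. It is rational, with denominator $\det L(s(t))>0$.

Differentiating $x\circ s=w$ gives $\dot x(0)=\lambda^{-2}w\circ\eta$. Thus $P(a)\dot x(0)-\dot s(0)=a$. Since $\dot x(0)\notin\mathcal K$, self-duality provides $g\in\operatorname{int}\mathcal K$ with $\langle g,\dot x(0)\rangle<0$. Normalize $g$ so that $\langle g,a^{-1}\rangle=1$. This proves (4.1).

Before normalization, the choices of $a,\lambda,g,t_0$ are subject only to open conditions. All other operations are rational, which proves the last assertion. □

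**Theorem 4.1.** *For any Euclidean Jordan algebra $V$ and any $w\in\mathcal K$, the following statements are equivalent.*

**(i)** *The weight $w$ is central.*

**(ii)** *For every fully column sufficient pair and every $d$, problem (1.1) has a convex solution set.*

**(iii)** *For every pair with the GUS property and every $d$, problem (1.1) has exactly one solution.*

*If $w$ is noncentral, there are $M$ and $q$ such that $M$ and $M^T$ have the GUS property and $\mathrm{SOL}(M,q,w)$ is disconnected.*

*Proof.* By Theorem 3.1, it suffices to prove the last assertion. Use the data of Lemma 4.1(b), and put
$$M=P(a)+\tfrac2\beta\,a\otimes g,\qquad q=-z^0-\tfrac{2\gamma}\beta a.$$
Both $M$ and $M^T$ have the GUS property by Lemma 4.1(a). A vector $x$ solves the weighted problem exactly when
$$x=X_{P(a),w}(z^0+ta),\qquad t=\tfrac2\beta(\gamma-\langle g,x\rangle).$$
Hence the solution set is homeomorphic to the zero set of
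$$\psi(t)=t+\tfrac2\beta\big(\langle g,X_{P(a),w}(z^0+ta)\rangle-\gamma\big).$$
By (4.1) and the Lipschitz continuity of $X_{P(a),w}$, we have $\psi(t)=-t+O(t^2)$. Thus $0$ is an isolated zero, and $\psi$ is negative just to its right. Since $\psi(t)\ge t-2\gamma/\beta$, there is also a positive zero. □

**Example 4.1.** On $\mathcal K^3$, let $v=(15,-9,8)$, $k=(10,-5,-8)$, and
$$M=\operatorname{diag}(-1,1,1)+vk^T,\qquad q=(-190,125,-120),\qquad w=(75,75,0).$$
Then $M=P(a)+a\otimes g$ with $a=v/\sqrt{80}\in\operatorname{int}\mathcal K^3$ and $g=\sqrt{80}\,(k-v/40)\in\mathcal K^3$. So $M$ has the GUS property. The pairs
$$x=(3,3,0),\ s=(32,-7,0)\qquad\text{and}\qquad x'=(5,4,2),\ s'=(15,3,-6)$$
both solve (1.2). Their midpoint does not, since $\langle x-x',s-s'\rangle=-36$.

## 5. Universality of the Solution Sets

Throughout this section, $w\in\mathcal K$ is a fixed noncentral weight. We assemble problems on $V^N$ from blocks of the form (2.3).

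**Definition 5.1.** A *cascade* with input $u\in\mathbb R^k$ and output $y\in\mathbb R^l$ is a system

$$x_j=X_{G_j,w_j}(z_j)\quad(1\le j\le N),\qquad z=Bx+Cu+r,\qquad y=Dx+Eu+y^0, \tag{5.1}$$

where each $G_j$ is positive definite, each $w_j\in\mathcal K$, and $B$ is strictly block lower triangular. The input determines $x_1,\dots,x_N$ successively, and hence determines $y=y(u)$. The cascade *computes* $f$ on a set if $y(u)=f(u)$ there. Its *gain* is the maximum of $\|T(J)\|_\infty$, where

$$T(J)=D(I-JB)^{-1}JC+E,\qquad J=\operatorname{diag}(J_j),\quad J_j\in\mathcal J(G_j).$$

The matrix $T(J)$ is the linear part of the input-output map when each block is replaced by $x_j=J_jz_j$. These matrices therefore multiply when cascades are connected in series. The gain is finite and does not depend on $r$, $y^0$ or the weights. By Lemmas 2.3(a) and 3.1(a),

$$\text{if all }w_j\text{ are central, then }\ \|y(u)-y(u')\|_\infty\le\text{gain}\cdot\|u-u'\|_\infty. \tag{5.2}$$

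By a *circuit* we mean a straight-line program with affine operations, maxima, products and quotients. It is *$\Lambda$-bounded* on a set, where $\Lambda\ge1$, if on that set all arguments of products and quotients have absolute value at most $\Lambda$ and all denominators are at least $1/\Lambda$. Write $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$.

**Lemma 5.1.** **(a)** *The function $\operatorname{sat}$ is computed on $\mathbb R$ by a cascade with zero weights, $E=0$, and gain at most one.*

**(b)** *A circuit that is $\Lambda$-bounded on a set is computed there by a cascade with zero weights and at most two blocks per operation.*

*Proof.* (a) A block with $G=I$ and $z=te$ gives $t^+=\langle e,x\rangle/\langle e,e\rangle$. For this cascade,
$$T(J)=\langle e,Je\rangle/\langle e,e\rangle\in[0,1].$$
Now use $\operatorname{sat}(t)=t^+-(t-1)^+$.

(b) Affine operations need no blocks, and $\max\{t,t'\}=t'+(t-t')^+$. We next compute $t_1t_2/t_3$ on the set
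$$t_3>0,\qquad|t_1|\le t_3,\qquad|t_2|\le t_3/4.$$
Since $V$ has a noncentral element, it contains a subalgebra $U$ as in (2.2). Identify $U$ with $\mathbb R\times\mathbb C$.

For the first block, let $G(x_0,\bar x)=(x_0,(1+i)\bar x)$ on $U$, and let $G=I$ on $U^\perp$. This map is positive definite. Take $z=(t_2,(2+i)t_3/5)$ and put
$$\rho=\sqrt{t_3^2-t_2^2},\qquad\mu=\frac{\rho+2t_2}5,\qquad\nu=\frac{\rho-3t_2}5.$$
Then $\mu,\nu>0$, $\mu-\nu=t_2$, and
$$|(1+i)\mu+\nu|^2=\frac{\rho^2+t_2^2}5=|\bar z|^2.$$
Thus $\omega=\bar z/((1+i)\mu+\nu)$ has modulus one. The pair $x=\mu(1,\omega)$, $s=\nu(1,-\omega)$ solves (2.3) at weight zero. By uniqueness, this block supplies $\rho=5x_0-2t_2$.

For the second block, take $G=I$ and $z=(t_1,t_2+i\rho)$. Here $|\bar z|=t_3\ge|t_1|$, so
$$x=\Pi(z)=\frac{t_1+t_3}2\Big(1,\frac{\bar z}{t_3}\Big),\qquad2\operatorname{Re}\bar x-t_2=\frac{t_1t_2}{t_3}.$$

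Up to constant factors, a product $tt'$ is obtained from the triple $(t,t',4\Lambda)$, and a quotient $t/t'$ from the triple $(t,1,4\Lambda^2t')$. □

The following lemma is the key step. By (5.2), no cascade with central weights has the stated property.

**Lemma 5.2.** *There is a cascade with one block of weight $w$, and all other weights zero, that computes the identity on $[0,1]$ and has gain less than one.*

*Proof.* Use the data of Lemma 4.1(b). By Lemma 5.1(b), there is a zero-weight cascade computing
$$(u,t)\longmapsto\big(u^2b(t),\,u^2h(t)\big)\qquad\text{on }[0,1]\times[0,t_0].$$
Fix this cascade. For $0<\delta\le\min\{1,t_0\}$, feed it the input $(u,\delta u)$ and call its outputs $\hat b$ and $\hat h$. Append one block with $G=P(a)$, weight $w$, and input
$$z=z^0+\delta ua+\delta^2\hat b.$$
With $x$ denoting the state of this block, define the output by
$$y=\frac{\delta u-2\big(\langle g,x\rangle-\gamma-\delta^2\hat h\big)}{(1+2\beta)\delta}.$$

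Let $u\in[0,1]$. By (4.1) and uniqueness in (2.3), the last block has state $x(\delta u)$. The expression in parentheses is then $-\beta\delta u$, so $y=u$ exactly.

To estimate the gain, let $J_*\in\mathcal J(P(a))$ be the map assigned to the last block. Let $T_b$ and $T_h$ be the linear parts of $u\mapsto\hat b$ and $u\mapsto\hat h$ after the other blocks have been replaced by their maps $J_j$. They are bounded uniformly in $J$ and in $\delta\le1$, because the auxiliary cascade is fixed. Hence
$$T(J)=\frac{1-2\langle g,J_*a\rangle-2\delta\langle g,J_*T_b\rangle+2\delta T_h}{1+2\beta}.$$
Lemma 4.1(a) gives $0\le\langle g,J_*a\rangle\le1$. The gain is therefore at most $(1+O(\delta))/(1+2\beta)$, which is less than one for small $\delta$. □

Fix such a cascade and a rational upper bound $\theta<1$ for its gain.

**Proposition 5.1.** *Let $F:[0,1]^k\to[0,1]^k$ be computed on the cube by a zero-weight cascade. Then there are $M,q$ on some $V^N$, and a weight $\mathbf w$ equal to $w$ on $k$ blocks and zero elsewhere, with the following properties.*

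**(a)** *$M$ and $M^T$ have the GUS property, with Lipschitz unweighted solution maps.*

**(b)** *An affine map sends $\mathrm{SOL}(M,q,\mathbf w)$ homeomorphically onto the fixed point set of $F$.*

*Proof.* Let $\Gamma$ bound the gain of the given cascade, and put
$$\tau=\frac{1-\theta}{2(1+\Gamma)}.$$
First compute $(1-\tau)u+\tau F(u)$. Pass each coordinate through $\operatorname{sat}$, then through the cascade of Lemma 5.2, and then through $\operatorname{sat}$ again. Write the result in the form (5.1). It has $E=0$, and its gain is at most

$$\theta(1+\tau\Gamma)\le\frac{1+\theta}2<1. \tag{5.3}$$

Its output lies in the cube for every input. Wherever the given cascade computes $F$,

$$y(u)=\operatorname{sat}\big((1-\tau)u+\tau F(u)\big). \tag{5.4}$$

Now feed the output back into the input by setting

$$M=\operatorname{diag}(G_j)-B-CD,\qquad q=-r-Cy^0. \tag{5.5}$$

(a) Since $JB$ is nilpotent,
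$$\det\big(I-J(B+CD)\big)=\det\big(I-(I-JB)^{-1}JCD\big)=\det(I-T(J)).$$
This is nonzero by (5.3), so Lemma 2.3(b) applies.

(b) A vector $x$ belongs to $\mathrm{SOL}(M,q,\mathbf w)$ exactly when it is the state of the cascade for the input $u=Dx+y^0$. The state depends continuously on the input. Hence $x\mapsto Dx+y^0$ is a homeomorphism of the solution set onto $\{u:y(u)=u\}$. Every point of the latter set lies in the cube. On the cube, (5.4) equals $(1-\tau)u+\tau F(u)$, so $y(u)=u$ is equivalent to $F(u)=u$. □

**Theorem 5.1.** *Let $V$ be a Euclidean Jordan algebra, let $w\in\mathcal K$ be noncentral, and let $\mathcal S\subset\mathbb R^k$ be a nonempty compact semialgebraic set. There are $N$, data $M,q$ on $V^N$, and a weight $\mathbf w$ equal to $w$ on $k$ blocks and zero elsewhere, such that:*

**(a)** *$M$ and $M^T$ have the GUS property, with Lipschitz unweighted solution maps;*

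**(b)** *an affine map sends $\mathrm{SOL}(M,q,\mathbf w)$ homeomorphically onto $\mathcal S$.*

*Proof.* After an affine change of coordinates, $\mathcal S\subseteq[0,1]^k$. A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [18, Theorem 2.7.2]. Write $\mathcal S=\bigcup_i\bigcap_j\{f_{ij}\le0\}$. The function
$$\chi(u)=\operatorname{sat}\big(\min_i\max_jf_{ij}(u)\big)$$
vanishes exactly on $\mathcal S$. Choose $u^*\in\mathcal S$ and put
$$F(u)=u+\chi(u)(u^*-u).$$
This map sends the cube into itself, and its fixed point set is $\mathcal S$. It is given by a circuit without quotients, which is $\Lambda$-bounded on the cube for some $\Lambda$. Apply Lemma 5.1(b) and Proposition 5.1. □

## 6. Complexity of the wSOCCP

Fix $n\ge3$ and a rational $w\in\mathcal K^n$ with $\bar w\ne0$. We consider (1.2) over $(\mathcal K^n)^N$ with rational data. Constants may depend on $n$ and $w$, but not on $N$. An *$\varepsilon$-solution* for the weight $\mathbf w$ is a pair $x,s\in(\mathcal K^n)^N$ with
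$$\|x\circ s-\mathbf w\|_\infty\le\varepsilon,\qquad\|s-Mx-q\|_\infty\le\varepsilon.$$

We use the following published results.

**(H1)** Computing an exact Nash equilibrium of a three-player game with rational payoffs is FIXP-complete [19].

**(H2)** Given a self-map $F$ of $[0,1]^2$ by a circuit with rational affine operations and maxima, and $\eta>0$ in binary, it is PPAD-hard to find $u$ with $\|u-F(u)\|_\infty\le\eta$. The exact problem is PPAD-hard by [20], and it reduces to the approximate problem by [19, Section 5].

**(H3)** The following problem, Pure-Circuit, is PPAD-complete [21]. Each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

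**(H4)** Deciding whether given rational polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete [22].

**Theorem 6.1.** *The following statements hold for instances in which both $M$ and $M^T$ have the GUS property.*

**(a)** *With block weights in $\{0,w\}$, computing an exact solution is FIXP-hard. In fact, from a three-player game one can construct in polynomial time an instance whose solution set is mapped bijectively onto the set of Nash equilibria by a coordinate projection.*

**(b)** *Fix any rational $w'\in\mathcal K^n$, for example $0$ or $e$. With weight $w$ on two blocks and $w'$ on all others, computing an $\varepsilon$-solution for $\varepsilon$ given in binary is PPAD-hard.*

**(c)** *There is a constant $\varepsilon>0$ such that, with weight $w$ on every block, computing an $\varepsilon$-solution is PPAD-hard. The matrices have a bounded number of nonzero entries in each row, and all entries of $M$ and $q$ come from a fixed finite set. For these same matrices, the problem with any right-hand side and any central weight reduces to a fixed point problem for a contraction with ratio at most $(1+\theta)/2$ in the maximum norm. One evaluation of the contraction solves $N$ problems (2.3) of dimension $n$.*

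*Proof.* We begin with three observations about the construction.

*Size.* Take $U$ to be the span of the first three coordinate vectors. By Lemma 4.1(b), the cascade of Lemma 5.2 can be chosen rational. Only three different maps $G_j$ occur. Hence there is a constant $c$ such that each cascade we construct has gain at most
$$\|E\|_\infty+c\,\|D\|_\infty\|C\|_\infty(1+c\|B\|_\infty)^N.$$
This bound has polynomial bit length. Thus Proposition 5.1 can be carried out in polynomial time from a rational circuit and a valid bound $\Lambda$.

*Stability.* Suppose that $F:\mathbb R^k\to[0,1]^k$ uses only affine operations and maxima. Then (5.4) holds on all of $\mathbb R^k$. Let $(x,s)$ be an $\varepsilon$-solution of the instance (5.5), where $\varepsilon\le1$. Put $u=Dx+y^0$ and $z=Bx+Cu+r$.

By Lemma 2.1(a), each $(x_j,s_j)$ is within $O(\sqrt\varepsilon)$ of $\mathcal C_{w_j}$. The maps $X_{G_j,w_j}$ are uniformly Lipschitz. After enlarging $c$, we therefore have
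$$\|x_j-X_{G_j,w_j}(z_j)\|_\infty\le c\sqrt\varepsilon.$$
Comparing $x$ block by block with the exact state for the input $u$ gives
$$\|u-y(u)\|_\infty\le\Gamma'\sqrt\varepsilon,\qquad\Gamma'=c\,\|D\|_\infty(1+c\|B\|_\infty)^N.$$
The number $(1-\tau)u_i+\tau F_i(u)$ lies between $u_i$ and $F_i(u)$. Since $F_i(u)\in[0,1]$, saturation can only move it toward $F_i(u)$. Hence $|u_i-y_i(u)|\ge\tau|u_i-F_i(u)|$, and

$$\|u-F(u)\|_\infty\le\Gamma'\sqrt\varepsilon/\tau. \tag{6.1}$$

*Replacing the zero weights.* Let $\Sigma$ be the identity on the weighted blocks, and multiplication by $\sigma=\varepsilon/(1+\|w'\|_\infty)$ on the others. Consider the instance $(\Sigma^{-1}M\Sigma,\Sigma^{-1}q)$ with every zero weight replaced by $w'$. If $(x',s')$ is an $\varepsilon$-solution of it, then $(\Sigma x',\Sigma s')$ is an $\varepsilon$-solution of the original instance, because $\sigma\le1$ and $\sigma^2(\|w'\|_\infty+\varepsilon)\le\varepsilon$.

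The new matrix is of the form (5.5) with $(B,C,D)$ replaced by $(\Sigma^{-1}B\Sigma,\Sigma^{-1}C,D\Sigma)$. Since $\Sigma$ commutes with $J$, the matrices $T(J)$ are unchanged. So (5.3) and both GUS properties persist.

(a) Scale the payoffs into $[0,1]$. For a mixed profile $p$, let $g_{il}(p)$ be the positive part of the increase in player $i$'s payoff on switching to the pure strategy $l$. The equilibria are the fixed points of Nash's map
$$p_{il}\longmapsto\frac{p_{il}+g_{il}(p)}{1+\sum_mg_{im}(p)}.$$
Precede this map by a retraction of the cube onto the product of simplices. To define it, put $p_{il}=\min\{u_{il},\,1-\sum_{m<l}p_{im}\}$ for all but the last strategy, and give the remaining mass to the last strategy.

The resulting map $F$ has exactly the equilibria as fixed points. It has a circuit of polynomial size that is $\Lambda$-bounded on the cube, with $\Lambda$ polynomial in the size of the game. Apply Proposition 5.1. At a solution, the input of each final saturation lies in $[0,1]$, so $u_i$ is the first coordinate of the block computing its positive part. The claim follows from (H1).

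(b) Extend the map in (H2) to $\mathbb R^2$ by saturating its input. Apply Proposition 5.1 with $k=2$, and choose $\varepsilon=\min\{1,(\tau\eta/\Gamma')^2\}$. By (6.1), an $\varepsilon$-solution yields the $\eta$-approximate fixed point $\operatorname{sat}(u)$. Finally, replace the zero weights by $w'$.

(c) Given a Pure-Circuit instance, take one coordinate for each node. For the output of a NOR gate with inputs $i,j$, let the corresponding component of $F$ be
$$\operatorname{sat}(2-3\max\{u_i,u_j\}).$$
For the two outputs of a PURIFY gate with input $i$, use
$$\operatorname{sat}(6u_i-2),\qquad\operatorname{sat}(6u_i-3).$$
Read $u_i\le1/3$ as $0$, read $u_i\ge2/3$ as $1$, and read other values as $\bot$.

Suppose that $\|u-F(u)\|_\infty\le1/3$. A node whose component of $F(u)$ is $0$ or $1$ is then read as that value. The NOR rules follow, as does the PURIFY rule for inputs in $\{0,1\}$. For any input of a PURIFY gate, the first output is $1$ if $u_i\ge1/2$, and the second is $0$ if $u_i\le1/2$. Thus all gates are satisfied.

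The cascade is a parallel union of cascades of three fixed types, each reading at most two inputs. The estimates for gain and stability apply to these pieces separately. Hence $\Gamma$, $\tau$ and $\Gamma'$ can be taken constant, and a constant $\varepsilon$ makes (6.1) at most $1/3$. Replace the zero weights by $w$, which uses a constant $\sigma$. PPAD-hardness follows from (H3). The assertions about the entries follow from (5.5).

Finally, changing the right-hand side only changes $r$. For any central weight, (5.2) and (5.3) show that $u\mapsto y(u)$ is a contraction with the stated ratio. The state at its fixed point is the solution. □

The GUS property guarantees a solution for every weight [4]. If it is weakened to full column sufficiency of the matrix and its transpose, deciding existence also becomes hard.

**Theorem 6.2.** *For instances in which $M$ and $M^T$ are fully column sufficient and the block weights lie in $\{0,w\}$, deciding solvability of (1.2) is $\exists\mathbb R$-complete. It is NP-hard even when exactly one block has weight $w$.*

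*Proof.* Membership in $\exists\mathbb R$ is immediate.

Let $f:[0,1]^k\to\mathbb R$ be given by a rational circuit that is $\Lambda$-bounded on the cube. Apply Proposition 5.1 to the identity map, including in its cascade the blocks that compute $f$. These extra blocks do not affect the output. We obtain data $M,q,\mathbf w$ whose solutions correspond to all points $u$ of the cube. On these solutions, $f(u)=\ell^Tx+\ell_0$ for suitable $\ell,\ell_0$.

Append a block $(x_*,s_*)$ of weight zero, with the equation
$$s_*=(1,1,0,\dots,0)+(v^Tx_*-\ell^Tx-\ell_0)\,v,$$
where $v$ is the third coordinate vector. The condition $s_*\in\mathcal K^n$ forces the coefficient of $v$ to vanish. Complementarity then forces $x_*$ to be a multiple of $(1,-1,0,\dots,0)$, so $v^Tx_*=0$ and $f(u)=0$. Conversely, if $f(u)=0$, then $x_*=0$ is admissible. Thus the enlarged problem is solvable exactly when $f$ has a zero in the cube.

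Its matrix is
$$\widetilde M=\begin{pmatrix}M&0\\-v\ell^T&vv^T\end{pmatrix}.$$
Two solutions of an unweighted problem with matrix $vv^T$ satisfy
$$(v^T\Delta x_*)^2=\langle\Delta x_*,\Delta s_*\rangle\le0.$$
So the solution set of such a problem is convex by Lemma 3.1(b), and $v^Tx_*$ is constant on it.

In an unweighted problem for $\widetilde M$, the GUS property of $M$ determines $x$, and $x_*$ ranges over a convex set. For $\widetilde M^T$, the last block is decoupled, and the constant $v^Tx_*$ determines $x$ by the GUS property of $M^T$. Hence both matrices are fully column sufficient.

For polynomials $f_i$ as in (H4), put $\xi=2u-(1,\dots,1)$ and
$$f(u)=\max\{0,\ \|\xi\|^2-1,\ \max_i|f_i(\xi)|\}.$$
This proves $\exists\mathbb R$-hardness.

For $k=1$, take an instance $a_1,\dots,a_m$ of the NP-complete problem Partition, and define
$$t_1=u,\qquad\beta_j=\operatorname{sat}(3t_j-1),\qquad t_{j+1}=3t_j-2\beta_j,$$
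$$f(u)=\Big|\sum_ja_j(2\beta_j-1)\Big|+\sum_j\min\{\beta_j,1-\beta_j\}.$$
A zero of $f$ gives a partition. Conversely, any $b\in\{0,1\}^m$ occurs as $(\beta_j)$ at $u=\sum_j2b_j3^{-j}$. Hence $f$ has a zero in $[0,1]$ exactly when a partition exists. □

**Remark 6.1.** The hypotheses of [9] impose cross commutativity for every weight. Theorems 3.1 and 4.1 show that, for convexity and uniqueness, imposing it at weight zero is enough precisely when the weight of interest is central. Theorem 3.2 shows that the counterexamples must become ill-conditioned as $w$ approaches $e$. Our hardness results concern nonmonotone data with noncentral weights. They make no claim about monotone or Cartesian $P_*(\kappa)$ problems, or about the $P$-matrix problem on the orthant.
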